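\documentclass[10pt, conference, compsocconf]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{cite}

\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\abs}[1]{{\left|#1\right|}}
\newcommand{\floor}[1]{\lfloor #1 \rfloor}
\newcommand{\define}{\leftarrow}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sh}{\operatorname{sh}}
\newcommand{\blk}{\operatorname{blk}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{Distribution of Minimal Windows in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An episode can be scored by comparing the lengths of its minimal windows with
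those in a random sequence. The known method for obtaining this null
distribution, due to Tatti, determinizes a finite state machine. Its cost can
be exponential in the size of the machine and grows with the largest window
length, and it requires independent symbols.

We remove these three restrictions at the price of a small relative error. For
any episode and any stationary hidden Markov model, our randomized algorithm
approximates the distribution function within a factor $1 \pm \epsilon$ at all
lengths simultaneously. It runs in time polynomial in $1/\epsilon$ and in the
sizes of the model and of the original, nondeterministic machine. No bound on
the window length is needed.

We also prove that exact computation is \#P-hard, even for independent symbols
and machines of quadratic size. This follows from a result of independent
interest: counting the distinct shuffles of two binary words is \#P-complete.
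\end{abstract}

\section{Introduction}
Episodes are partially ordered patterns of events that occur near each other in
a sequence~\cite{mannila}. Tatti~\cite{tatti09} proposed to call an episode
significant when its minimal windows are much shorter or longer than those of a
random sequence. The main result of that paper is an algorithm for the
distribution of these lengths, up to a cutoff $K$, when the symbols are
independent.

The algorithm has two bottlenecks, both noted in~\cite{tatti09}. The first is a
subset construction, applied to a finite state machine that describes the
episode. The later method for the mean and the variance~\cite{tatti14} needs
this construction as well.

\begin{example}
Let $G$ consist of two disjoint serial episodes, spelling words $u$ and $v$.
Its machine has only $(\abs{u} + 1)(\abs{v} + 1)$ states. However, a symbol may
advance either word, and a deterministic automaton for the interleavings of $u$
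and $v$ may need exponentially many states~\cite{biegler09}.
\end{example}

The second bottleneck is that the lengths $1, \ldots, K$ are processed one by
one. Plain simulation is no substitute, since it misses the short windows that
make an episode interesting.

\begin{example}
Let $G$ be a serial episode of $n$ distinct symbols, each with a small
probability $\theta$. The wait for each symbol is of order $1/\theta$, so
typical windows are seen only with a large cutoff. On the other hand, a minimal
window of length $n$ starts at a given position with probability $\theta^n$.
Simulation needs about $\theta^{-n}$ symbols to produce one.
\end{example}

In this paper we approximate the whole distribution function, with small
\emph{relative} error, in time polynomial in the size of the original machine.
The running time does not involve $K$. The algorithm works for hidden Markov
models, and hence for the Markov chains left as future work in~\cite{tatti09}.
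We complement it by showing that no exact polynomial algorithm exists unless
$\mathrm{FP} = \#\mathrm{P}$.

The algorithm rests on the fact that the set of states reached by a sequence
can only grow. Hence the set changes only a few times, and the probability of
coverage varies slowly with the length. We jump from one change to the next,
keeping a small weighted sample of sets in place of the subset construction.
The hardness proof compares two almost identical pairs of words. Nearly all
their shuffles cancel, and the remaining ones encode vertex covers of a graph.

Sections~\ref{sec:prel}--\ref{sec:window} fix the notation and state the two
theorems. We develop the algorithm in Section~\ref{sec:approx} and prove
hardness in Section~\ref{sec:hard}. Section~\ref{sec:related} covers earlier
work, and Section~\ref{sec:conclusions} lists what remains open.

\section{Preliminaries and Notation}
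\label{sec:prel}
For a sequence $s$ over a finite alphabet $\Sigma$, we write $s[i, j]$ for the
window $s_i \cdots s_j$. An \emph{episode} $G$ is a nonempty directed acyclic
graph with nodes labeled by symbols. A sequence \emph{covers} $G$ if the nodes
can be sent to distinct positions carrying their labels so that every edge
points forward. It is a \emph{minimal window} if it covers $G$ and none of its
proper windows does. Minimal windows in a sequence are never nested, so their
starts and their ends come in the same order.

A \emph{machine} for $G$ is a directed acyclic graph $M$ with labeled edges, an
initial state $\iota$ and a final state $f \neq \iota$, such that $s$ covers
$G$ exactly when the labels of some path from $\iota$ to $f$ form a subsequence
of $s$. We denote the number of states by $N$. The standard
machine~\cite{tatti09,tatti14} has a state for each episode obtained from $G$
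by repeatedly deleting sinks, and an edge for putting one sink back. Thus $N$
is at most the size of any downward closed family of candidates containing $G$.
If the nodes of $G$ can be covered by $w$ chains, then
$N \leq (\abs{G} + 1)^w$.

For a set of states $X$ and a symbol $a$, let $Xa$ consist of $X$ and the heads
of the edges with label $a$ leaving $X$. We define $Xs$ for a sequence $s$ by
iterating. Then
\begin{equation}
\label{eq:union}
X \subseteq Xs = \bigcup_{q \in X} \set{q}s,
\end{equation}
and $s$ covers $G$ if and only if $f \in \set{\iota}s$.

A \emph{model} has $H$ hidden states. In a hidden state $z$ it takes a
\emph{step} $(z, a, z')$ with a given rational probability, emitting $a$ and
moving to $z'$. It starts from a given rational stationary distribution $\pi$.
The independence model is the case $H = 1$.

We write $\lambda$ for the number of bits describing the machine and the model.
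Let $p_0$ be the smallest of $1/2$ and the positive probabilities in the input.
Throughout,
\[
D = NH \quad\text{and}\quad \beta = p_0^{D + 1}.
\]
Note that $\log(1/\beta)$ is polynomial in $\lambda$.

\section{Distribution of Minimal Windows}
\label{sec:window}
Let $c(k)$ be the probability that a random sequence of length $k$ covers $G$,
and let $m(k)$ be the probability that it is a minimal window. Set
\[
F(k) = \sum_{j \leq k} m(j), \qquad k = 0, 1, \ldots, \infty.
\]
At most one minimal window starts at a given position, so $F(\infty) \leq 1$.
For a cutoff $K$ with $F(K) > 0$, the distribution studied in~\cite{tatti09} is
$p_G(k) = m(k)/F(K)$, $k \leq K$. We denote its mean by $\mu_K$. Our main
result approximates $F$, and so serves all cutoffs at once.

\begin{theorem}
\label{thm:approx}
There is a randomized algorithm that, given a machine for an episode, a model,
and $\epsilon, \delta \in (0, 1)$, runs in time polynomial in $\lambda$,
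$1/\epsilon$ and $\log(1/\delta)$, and outputs a step function $\hat{F}$ such
that, with probability at least $1 - \delta$,
\[
|\hat{F}(k) - F(k)| \leq \epsilon F(k) \quad\text{for all } k = 0, 1, \ldots, \infty.
\]
\end{theorem}

\begin{corollary}
\label{cor:approx}
Within the same bounds we obtain all the lower tails $F(k)/F(K)$,
$k \leq K \leq \infty$, with relative error $\epsilon$. With an extra factor
polynomial in $K$ we obtain $p_G$ with $\ell_1$-error $\epsilon$ and $\mu_K$
with additive error $\epsilon$.
\end{corollary}

\begin{IEEEproof}
With accuracy $\xi \leq 1/3$ in the theorem, $\hat{F}(k)/\hat{F}(K)$ has
relative error at most $3\xi$. Differences of consecutive ratios give each
$p_G(k)$ within $6\xi$. Take $\xi = \epsilon/3$ for the first claim and
$\xi = \epsilon/(6K^2)$ for the second.
\end{IEEEproof}

Our second theorem explains why we approximate. A \emph{shuffle} of words $u$
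and $v$ is a word whose positions can be split into two subsequences spelling
$u$ and $v$. Let $\sh(u, v)$ be the set of shuffles. Hardness is meant under
polynomial-time Turing reductions.

\begin{theorem}
\label{thm:hard}
Computing $\abs{\sh(u, v)}$ for binary words $u$ and $v$ is \#P-complete.
Under the independence model, it is \#P-hard to compute exactly any one of
$m(k)$, $p_G(k)$ and $\mu_K$. This holds with $k$ and $K$ in unary, at most
three symbols, and a standard machine with $O(\abs{G}^2)$ states.
\end{theorem}

We close the section with a bound on how many minimal windows can overlap.

\begin{lemma}
\label{lem:overlap}
Any position $b$ of a sequence $s$ lies in at most $N$ minimal windows.
\end{lemma}

\begin{IEEEproof}
Let $s[x, y]$ and $s[x', y']$ be two such windows with $x < x'$. Then
$\set{\iota}s[x', b] \subseteq \set{\iota}s[x, b]$. Equality would imply that
$s[x', y]$ covers $G$, contradicting the minimality of $s[x, y]$. So the
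windows give a strict chain of nonempty sets of states.
\end{IEEEproof}

\section{Approximating the Minimal Windows from a Model}
\label{sec:approx}
This section proves Theorem~\ref{thm:approx}. We first show that coverage grows
slowly, and that exponentially long random sequences can be explored without
generating them. We then estimate statistics of covering sequences, and finally
apply the estimator to counts of minimal windows. We count arithmetic
operations until the last subsection, where we deal with rounding.

\subsection{Bounding the Growth of Coverage}
Let $h(X, z, t)$ be the probability that $f \in Xs$, where $X$ is nonempty and
$s$ is emitted by $t$ steps from the hidden state $z$. This is nondecreasing in
$X$ and in $t$. Write
\[
t^+ = t + \floor{t/(2D)}.
\]
The next lemma is a relative version of a hitting time bound of Norris, Peres
and Zhai~\cite[Proposition~1.1]{norris}. It involves only $D$, although there
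can be exponentially many sets $X$.

\begin{lemma}
\label{lem:growth}
Fix $X$ and $z$, and write $h(t) = h(X, z, t)$. Then
$h(t) \leq \frac{t}{t - D}\, h(t - 1)$ for $t > D$. Consequently,
$h(t^+) \leq 3h(t)$ for all $t \geq 0$.
\end{lemma}

\begin{IEEEproof}
We may assume that $f \notin X$. The \emph{configuration} of a trajectory at
time $j$ consists of $Xs[1, j]$ and the hidden state after $j$ steps. The sets
along a trajectory form a chain, so it visits at most $D$ configurations.

The trajectories of $t$ steps that first reach $f$ at time $t$ have total
probability $h(t) - h(t - 1)$. Each such $\omega$ has at least $t - D$ times
$j < t$ at which the configuration has been seen before. Given such $j$, let
$i < j$ be the first time with this configuration, and cut out the steps
$i + 1, \ldots, j$. We get a trajectory $\omega'$ that first reaches $f$ at its
last time $t' < t$. The probability of $\omega$ is that of $\omega'$ times that
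of the removed piece.

The pair $(\omega, j)$ is determined by $\omega'$, $i$, and the piece. Given
$\omega'$ there are at most $D$ choices for $i$, because $i$ is a first visit
to a configuration. The piece then has a known first hidden state and a known
length $t - t'$, so the possible pieces have total probability at most $1$.
Summing over $\omega'$ gives
\[
(t - D)\big(h(t) - h(t - 1)\big) \leq D\, h(t - 1),
\]
which is the first claim. If $t < 2D$, then $t^+ = t$. Otherwise
$j/(j - D) \leq 1 + 2D/t$ for $j > t$, and a product of at most $t/(2D)$ such
factors is below $3$.
\end{IEEEproof}

\begin{corollary}
\label{cor:range}
If $F(k) > 0$, then $F(\min(k, D)) \geq \beta$. For finite $k$ we have
$F(\infty) - F(k) \leq (1 - \beta)^{\floor{k/D}}$.
\end{corollary}

\begin{IEEEproof}
By the lemma, if $h(X, z, t) > 0$ for some $t$, then $h(X, z, D)$ is positive
and hence at least $p_0^D$. Assume that $F(k) > 0$, and take a shortest
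covering sequence of positive probability. Its length is at most $\min(k, D)$,
so its probability is at least $\beta$. Its windows have positive probability
by stationarity, so it is a minimal window.

Call a configuration $(X, z)$ alive if $f \notin X$ and $h(X, z, t) > 0$ for
some $t$. If a minimal window longer than $k$ starts at position $1$, then
almost surely the configurations at times $0, D, \ldots, \floor{k/D}D$, started
from $\set{\iota}$, are all alive. From an alive configuration, $f$ is reached
within $D$ steps with probability at least $\beta$.
\end{IEEEproof}

\subsection{Querying Long Random Sequences}
Fix a length $\ell$, given in binary. A \emph{template} splits
$1, \ldots, \ell$ into intervals and lists the permitted steps for each
interval. We identify it with the event that only permitted steps are taken.

A forward \emph{query} consists of a position $x$ and a set
$A \subseteq \Sigma$. Its answer is the first position $j \geq x$ with
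$s_j \in A$, together with the step taken there, or `none'. A backward query
asks for the last such $j \leq x$. A template intersected with an answer is
again a template, with $O(1)$ more intervals.

\begin{lemma}
\label{lem:query}
Consider a template of positive probability with $r$ intervals, a query, a step
$e$, and an interval $I$. Conditionally on the template, we can compute the
probability that the answer is $e$ at a position in $I$. We can also sample the
answer, with or without conditioning further on $e$ and $I$. The number of
operations is polynomial in $\lambda$, $r$ and $\log \ell$, and probabilities
are only added, multiplied and divided.
\end{lemma}

\begin{IEEEproof}
Let $P_j$ be the $H \times H$ matrix whose entry $(z, z')$ is the total
probability of the steps from $z$ to $z'$ permitted at position $j$. The
template has probability $\pi P_1 \cdots P_\ell \mathbf{1}$, which we compute
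by repeated squaring on each interval. The answer `none' is handled in the same
way.

Consider a forward query, and assume that $e$ emits a symbol of $A$ and that
$I \subseteq [x, \ell]$. Let $Q_j$ be $P_j$ with the symbols of $A$ forbidden
if $j \geq x$. Let $E_j$ be the contribution of $e$ to $P_j$ if $j \in I$, and
zero otherwise. The joint probability of the template and the required answer is
\[
\pi \Big(\sum_j Q_1 \cdots Q_{j - 1} E_j P_{j + 1} \cdots P_\ell\Big) \mathbf{1}.
\]
The sum is the upper right block of
$\prod_j \big(\begin{smallmatrix} Q_j & E_j \\ 0 & P_j \end{smallmatrix}\big)$.
The factors are constant on $r + O(1)$ intervals, so repeated squaring applies
again. Backward queries are symmetric. To sample, choose $e$ or `none', and
then locate the position by halving the interval.
\end{IEEEproof}

By updating the template after each answer, we can run any procedure that makes
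polynomially many queries on a random sequence conditioned on a template.

\subsection{Estimating Statistics of Covering Sequences}
Our goal here is the following estimator. Its error is proportional to
$c(\ell)$, however small that is.

\begin{proposition}
\label{prop:estimate}
Let $Y$ be a function from sequences of length $\ell$ to $[0, 1]$ that vanishes
unless the sequence covers $G$. Assume that $Y$ can be evaluated through
queries in time polynomial in $\lambda$ and $\log \ell$. For
$\xi \in (0, 1)$ we can compute an estimate that is within $\xi c(\ell)$ of
$\E[Y]$ with probability at least $3/4$. The number of operations is polynomial
in $\lambda$, $\log \ell$ and $1/\xi$.
\end{proposition}

We need some definitions to describe the algorithm. An \emph{advance} is a
position $j$ at which the set $\set{\iota}s[1, j]$ grows. A \emph{history}
$\eta$ lists the first few advances of a trajectory, with their positions and
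steps. It is a template with $O(N)$ intervals and it determines the current set
$X$. The next advance is the answer to a forward query with
$A = \set{a \mid Xa \neq X}$. The history is \emph{finished} if $f \in X$.

Split $0, \ldots, \ell$ into consecutive \emph{bands} $[t, t^+]$, truncating
the last one. Since $t^+ + 1 > (1 + 1/(2D))t$, the number of bands is
$J = O(D\log(\ell + 1))$.

The algorithm keeps a population of weighted histories, which it splits into
\emph{cells}. Each cell $C$ is an event with a weight $w_C$, a set of states
$X_C$, and a class $\kappa_C$. Consider a member with weight $w$ and set $X$.
\begin{itemize}
\item If it is finished, it forms a single cell with weight $w$, set $X$, and
a special class `finished'.
\item Otherwise it has a cell for each step $e = (z_0, a, z)$ with $Xa \neq X$
and each band $B$. This is the event that the next advance is $e$, at a
position $j$ with $\ell - j \in B$. Its weight is $w$ times the conditional
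probability of this event given the history, its set is $Xa$, and its class is
$(z, B)$.
\end{itemize}
Cells of weight zero are dropped. To \emph{draw a history} from a cell we
sample the exact position of the new advance conditionally on the cell. A
finished history is just copied. All this can be done by
Lemma~\ref{lem:query}.

Let $W(\kappa, q)$ be the total weight of the cells of class $\kappa$ whose set
contains $q$. We score the cells by
\[
\sigma_C = \sum_{q \in X_C} \frac{w_C}{W(\kappa_C, q)}, \qquad
\Gamma = \sum_C \sigma_C.
\]
A cell thus scores high if it carries much of the weight of some state. Each
pair $(\kappa, q)$ contributes at most $1$ to $\Gamma$, so
$\Gamma \leq N(HJ + 1)$. The estimator is given in
Algorithm~\ref{alg:estimate}.

\begin{algorithm}
\begin{algorithmic}[1]
\STATE $S \define \lceil 24N^2(HJ + 1)/\xi^2 \rceil$.
\STATE Start with the empty history, of weight $1$.
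\FOR{$i = 1, \ldots, N$}
  \STATE Form the cells. If there are none, return $0$.
  \STATE Pick $S$ cells independently, $C$ with probability $\sigma_C/\Gamma$.
  \STATE For each pick $C$, independently draw a history from $C$ and give it
  the weight $w_C\Gamma/(S\sigma_C)$.
  \STATE Replace the population by these $S$ histories.
\ENDFOR
\STATE For each member, evaluate $Y$ on an independent random sequence
conditioned on its history.
\STATE Return the weighted sum of these values.
\end{algorithmic}
\caption{Algorithm \textsc{Estimate} for approximating $\E[Y]$.}
\label{alg:estimate}
\end{algorithm}

Let $h(\eta)$ be the conditional probability of covering $G$ given a history
$\eta$. The next lemma shows that no single draw can dominate.

\begin{lemma}
\label{lem:draw}
Let $U$ be the weighted sum of $h(\eta)$ over the population before a round.
Every history $\eta$ drawn in that round, with its new weight $w$, satisfies
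$w\, h(\eta) \leq 3\Gamma U/S$.
\end{lemma}

\begin{IEEEproof}
An unfinished history cannot lead to coverage without another advance. Hence
$U$ is the sum, over the cells, of $w_C$ times the mean of $h$ on the histories
drawn from $C$.

Consider a class $\kappa = (z, B)$, and let $t$ be the left end of $B$. By the
Markov property and Lemma~\ref{lem:growth}, a history $\eta$ drawn from any
cell $C$ of this class has
\[
h(X_C, z, t) \leq h(\eta) \leq 3h(X_C, z, t).
\]
Summing the lower bound over the cells containing a state $q$ gives
$U \geq W(\kappa, q)\, h(\set{q}, z, t)$. The upper bound, Eq.~\ref{eq:union}
and the union bound now give
\[
h(\eta) \leq 3\sum_{q \in X_C} h(\set{q}, z, t) \leq 3U\sigma_C/w_C.
\]
For the class $\kappa = $ `finished' we have $U \geq W(\kappa, f)$, and so
$h(\eta) = 1 \leq U\sigma_C/w_C$. In both cases, multiply by
$w = w_C\Gamma/(S\sigma_C)$.
\end{IEEEproof}

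\begin{IEEEproof}[Proof of Proposition~\ref{prop:estimate}]
Let $U_i$ be the weighted sum of $h(\eta)$ after $i$ rounds. For $i < N$, let
$V_i$ be the weighted sum of $\E[Y \mid \eta]$, and let $V_N$ be the output. If
the algorithm stops early, the remaining values are $0$. We have
$U_0 = c(\ell)$ and $V_0 = \E[Y]$.

Note that $\E[Y \mid \eta] \leq h(\eta)$. Every round enlarges the set of an
unfinished history, so after round $N$ all histories are finished and
$Y \leq 1 = h(\eta)$. Thus each term of $V_i$ is at most the corresponding term
of $U_i$.

Condition on the first $i - 1$ rounds. Each cell passes on its weight in
expectation, and $Y$ vanishes outside the cells. Hence $U_i$ and $V_i$ have
means $U_{i - 1}$ and $V_{i - 1} \leq U_{i - 1}$. By Lemma~\ref{lem:draw}, each
is a sum of $S$ independent terms in $[0, 3\Gamma U_{i - 1}/S]$. So both
conditional variances are at most $\gamma U_{i - 1}^2$, where
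$\gamma = 3N(HJ + 1)/S \leq \xi^2/(8N)$.

It follows that $\E[U_i^2] \leq (1 + \gamma)^i c(\ell)^2$. Since $V_i$ is a
martingale, $\E[V_N] = \E[Y]$ and
\[
\Var[V_N] \leq \big((1 + \gamma)^N - 1\big)c(\ell)^2 \leq \xi^2 c(\ell)^2/4.
\]
Chebyshev's inequality gives the error bound. Each round has polynomially many
cells, so Lemma~\ref{lem:query} gives the bound on the operations.
\end{IEEEproof}

\subsection{Computing the Distribution}
We cannot simply let $Y$ indicate a minimal window at position $1$. The value
$F(k)$ can be smaller than $c(k)$ by a factor of order $k$, and $k$ may be
exponentially large. Instead we group the windows by length, and count those of
each group over many starting positions.

\begin{proposition}
\label{prop:single}
Given $k$ in binary, we can estimate $F(k)$ with relative error $\epsilon$ and
failure probability $\delta$ in time polynomial in $\lambda$, $\log k$,
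$1/\epsilon$ and $\log(1/\delta)$.
\end{proposition}

\begin{IEEEproof}
The value $F(k)$ is a telescoping sum of at most $1 + \log_2 k$ terms
$\Delta_t = F(t) - F(\floor{t/2})$ with $1 \leq t \leq k$. Fix $t$ and set
\[
b = \floor{t/(2D)} + 1, \qquad \ell = t + b - 1 = t^+.
\]
In a sequence of length $\ell$, count the minimal windows that start in
$[1, b]$ and have length in $(\floor{t/2}, t]$. Let $Y$ be this count divided
by $N$. Stationarity gives $\E[Y] = b\Delta_t/N$. The counted windows have
length at least $b$, so they contain position $b$. Thus $Y \leq 1$ by
Lemma~\ref{lem:overlap}.

Let us check that $Y$ can be evaluated through queries. A forward scan from $x$
follows the advances from $\set{\iota}$. With at most $N$ queries it finds the
least $y$ such that $s[x, y]$ covers $G$, or finds that there is none. A
backward scan from $y$ does the same in the reversed machine and finds the
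largest such $x$. A forward scan from $x$, followed by a backward scan, gives
the first minimal window starting at $x$ or later. Let $x_0$ be the result of a
backward scan from $b - 1$, or $0$ if it fails. The minimal windows containing
$b$ are those starting in $(x_0, b]$, and we list them with $O(N)$ scans.

A covering sequence contains a minimal window, so $c(t) \leq tF(t)$. Using
Lemma~\ref{lem:growth} and $t < 2Db$ we get
\[
c(\ell) \leq 3c(t) \leq 6Db\,F(k).
\]
Proposition~\ref{prop:estimate} therefore estimates $\Delta_t$ within
$N\xi c(\ell)/b \leq 6ND\xi F(k)$. We take
$\xi = \epsilon/(12ND(1 + \log_2 k))$, reduce the failure probability by taking
medians of independent runs, and add up the terms. The error is at most
$\epsilon F(k)/2$.

It remains to handle rounding. A run of \textsc{Estimate} makes polynomially
many random choices, each among polynomially many options. Their probabilities
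and the output are obtained by some polynomial number $g$ of additions,
multiplications and divisions of nonnegative numbers. Use floating-point
numbers with $O(g + d)$ bits of mantissa. The exponents have polynomially many
bits, and zeros are exact. An operation at most doubles the largest error in
the logarithms and adds one rounding error. So all values have relative error
at most $2^{-d}$. For a polynomial $d$, we can couple the rounded run to the
exact one so that they make the same choices except with exponentially small
probability. The outputs then agree up to the relative error $2^{-d}$.
\end{IEEEproof}

Since $F$ is monotone, polynomially many values describe all of it.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:approx}]
Let $\zeta = \epsilon/12$ and $k^* = D\lceil 1/(\zeta\beta^2) \rceil$. This
number has polynomially many bits. Corollary~\ref{cor:range} and the inequality
$(1 - \beta)^j \leq 1/(\beta j)$ give $F(\infty) \leq e^\zeta F(k^*)$.

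We use Proposition~\ref{prop:single} to obtain estimates $\hat{F}(x)$ within a
factor $e^{\pm\zeta}$, and we set $\hat{F}(0) = 0$. Starting from $[0, k^*]$,
halve an interval $[x, y]$ whenever $y > x + 1$ and
$\hat{F}(y) > e^{3\zeta}\hat{F}(x)$. Output $\hat{F}(x)$ on $[x, y)$ for each
final interval, and $\hat{F}(k^*)$ on $[k^*, \infty]$.

Assume that all estimates are correct. A final interval has $y = x + 1$ or
$F(y) \leq e^{5\zeta}F(x)$. So the output is everywhere within a factor
$e^{\pm 6\zeta}$, and hence $1 \pm \epsilon$, of $F$. A halved interval has
$F(y) > e^\zeta F(x)$, and the positive values of $F$ lie in $[\beta, 1]$. Thus
at most $1 + \ln(1/\beta)/\zeta$ intervals are halved at each of the
$O(\log k^*)$ depths. This bounds the number of estimates by a known polynomial
$Q$. We allow each estimate to fail with probability $\delta/Q$, and stop with
an arbitrary output if more than $Q$ are requested.
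\end{IEEEproof}

\section{Hardness of Exact Computation}
\label{sec:hard}
We now prove Theorem~\ref{thm:hard}. We reduce from counting the vertex covers
of minimum size in a graph, together with finding that size. The minimum covers
of a line graph are the complements of the maximum matchings of the original
graph. So this problem is at least as hard as counting perfect matchings, which
is \#P-complete~\cite{valiant}.

\subsection{Graph as a Pair of Words}
Take a graph with vertices $1, \ldots, n$ and with $r - 2 \geq 1$ edges, and
let $R = n + 3$. For a vector $a$ of $n + 2$ nonnegative integers, define the
\emph{block}
\[
\blk(a) = 1^R\; 0^{a(1)}\, 1\, 0^{a(2)}\, 1 \cdots 1\, 0^{a(n + 2)}\; 1^R.
\]
Its \emph{core} is the part between the first $R$ and the last $R$ ones.

Let $a_2, \ldots, a_{r - 1}$ be the indicator vectors of the edges, with zeros
in the last two coordinates. Let
\[
a_1 = a_r = (0, \ldots, 0, 2, 0), \qquad a' = (0, \ldots, 0, 0, 2).
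\]
All these vectors have sum $2$. For an integer $L \geq 1$, define
\[
\begin{split}
u &= 0^L \blk(a_1)\, 0^L \blk(a_2)\, 0^L \cdots \blk(a_r)\, 0^L, \\
v &= 0^L \big(\blk(a_2)\, 0^L\big)^{r - 1}.
\end{split}
\]
Let $u'$ be $u$ with its last block replaced by $\blk(a')$. We will study
$\abs{\sh(u', v)} - \abs{\sh(u, v)}$ as a function of $L$. Constants in
$O(\cdot)$ may depend on the graph but not on $L$.

A block has $g = 2R + n + 1$ ones. We consider only words $w$ with the same
symbol counts as a shuffle, that is, with $T = (2r - 1)g$ ones and
$(2r + 1)L + 2(2r - 1)$ zeros. Such a word is determined by its $T + 1$
\emph{gaps}, the numbers of zeros before, between and after the ones.

\begin{lemma}
\label{lem:poly}
For $L > (T + 1)(4r + 1)$, both $\abs{\sh(u, v)}$ and $\abs{\sh(u', v)}$ are
polynomials in $L$ of degree at most $T$.
\end{lemma}

\begin{IEEEproof}
We treat $u$; the proof for $u'$ is the same. Let $y_j$, $U_j$ and $V_j$ be the
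numbers of zeros before the $j$th one in $w$, $u$ and $v$, and let $y_0 = 0$.
Fix an assignment of the ones of $w$ to $u$ and $v$. If the $j$th one of $w$ is
the $i$th one of $u$, then at that point $u$ and $v$ must have used
$(U_i, y_j - U_i)$ zeros. If it is the $i$th one of $v$, the pair is
$(y_j - V_i, V_i)$. The assignment extends to the zeros exactly when these
pairs are coordinatewise nondecreasing, from $(0, 0)$ to the total numbers of
zeros. So being a shuffle is a Boolean combination, independent of $L$, of
inequalities
\[
y_j - y_{j'} - \alpha L \geq \alpha',
\]
where $\alpha$ and $\alpha'$ are fixed integers and $\abs{\alpha'} \leq 4r$.

Consider all vectors $(y_1, \ldots, y_T)$ with entries in $[0, (2r + 2)L)$, and
divide $y_0, \ldots, y_T$ by $L$. The \emph{type} of the vector records the
quotients, the order of the remainders including ties, and the cyclic spacings
between consecutive distinct remainders, each capped at $4r + 1$. The left side
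of an inequality is plus or minus a sum of spacings. The type determines the
sign and which spacings are summed. If one of them reaches the cap, the sign
decides the inequality. Otherwise the type gives the sum exactly. Thus the type
decides whether the vector describes a shuffle.

The set of possible types does not depend on $L$. The true spacings add up to
$L$, so some spacing reaches the cap. If $i$ spacings reach it, where
$1 \leq i \leq T + 1$, and the capped spacings add up to $\sigma$, then the
type contains $\binom{L - \sigma + i - 1}{i - 1}$ vectors. Since $L > \sigma$,
this is a polynomial in $L$ of degree $i - 1$.
\end{IEEEproof}

\subsection{Describing Clean Shuffles}
Everything in this subsection holds for $u'$ as well as for $u$. A \emph{parse}
of $w$ is a split of its positions into subsequences spelling $u$ and $v$. We
think of $u$ and $v$ as emitting their symbols while $w$ is read. At a moment
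between two positions, a word is \emph{in a block} if it has emitted the first
but not the last symbol of the block. It is \emph{in the core} if it has
emitted all of the first $R$ ones and none of the last $R$. A parse is
\emph{clean} if there is no moment at which one word is in a core and the other
is in a block.

\begin{lemma}
\label{lem:unclean}
Only $O(L^{T - R + 1})$ words have a parse that is not clean.
\end{lemma}

\begin{IEEEproof}
Take an offending moment. The word in the core has at least $R$ ones of its
block behind it and at least $R$ ahead. Since $g \geq 2R$, the other word has
at least $R$ ones of its block in one of these directions. Read $w$ in that
direction until one of the two blocks is exhausted. We see at least $R$ ones,
and at most $4$ zeros because each block has only two. So $R - 1$ consecutive
gaps of $w$ are at most $4$. The other $T - R + 2$ gaps then have a prescribed
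sum, which is $O(L)$.
\end{IEEEproof}

Divide the ones of $w$ into $2r - 1$ consecutive \emph{groups} of $g$ ones. The
$2r$ gaps before, between and after the groups are the \emph{outer gaps}. Let
$x_t$ be the vector of the $n + 2$ gaps that lie between the first $R$ and the
last $R$ ones of group $t$. The \emph{frame} of $w$ records the sum of each
$x_t$ and all the gaps outside these vectors.

In a clean parse, while one word is in a core, the other has completed a whole
number of blocks and emits only zeros. So each core occupies exactly the gaps
$x_t$ of some group $t$. This matches the blocks with the groups, preserving
the order of the blocks of each word. We call this matching the
\emph{schedule}. If $\blk(a)$ is scheduled to group $t$, then $x_t \geq a$
coordinatewise, and the other word supplies the zeros $x_t - a$.

We can replace $a$ by any vector of sum $2$, and $x_t$ by any vector that
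dominates the new $a$ and has the same sum as before. The other word then
supplies the same number of zeros, and the rest of the parse is unaffected.
Call a schedule \emph{feasible} for a frame if, for some choice of vectors of
sum $2$ in the blocks, some word with this frame has a clean parse with this
schedule. Feasibility is the same for $u$ and $u'$, and we have proved the
following.

\begin{lemma}
\label{lem:clean}
A word has a clean parse with a given schedule if and only if the schedule is
feasible for its frame and every $x_t$ dominates the vector of the block
scheduled to group $t$.
\end{lemma}

Two schedules are \emph{extreme}: $S_{uv}$ places all blocks of $u$ first, and
$S_{vu}$ places all blocks of $v$ first. The last block of $u$ goes to group
$r$ in $S_{uv}$, and to a later group in every other schedule. The first block
of $u$ goes to group $r$ in $S_{vu}$, and to an earlier group in every other
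schedule.

\begin{lemma}
\label{lem:extreme}
Both extreme schedules are feasible if and only if every outer gap is at least
$L$ and every $x_t$ has sum at least $2$. In that case every schedule is
feasible.
\end{lemma}

\begin{IEEEproof}
The condition on the sums is clearly necessary. Assume that a clean parse gives
groups $t$ and $t + 1$ to the same word. The other word is outside its blocks
during both cores and passes no core between them, so it emits no ones there.
Hence the outer gap between the two groups contains a whole run $0^L$. The same
argument applies to the first and the last outer gap. The owner of the groups
changes only after group $r$ in $S_{uv}$, and only after group $r - 1$ in
$S_{vu}$. Together they force all outer gaps to be at least $L$.

Conversely, take a word satisfying the conditions and any schedule. Choose
vectors of sum $2$ dominated by the $x_t$. Apart from the zeros of the blocks
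and $L$ zeros in each outer gap, the word has exactly $L$ \emph{extra} zeros.
We build a parse in which the owner of a group emits all its ones. Meanwhile
the other word waits in one of its runs $0^L$, of which it has emitted $y$
zeros, where $y \leq L$ is the number of extra zeros read so far.

Extra zeros inside a group go to the waiting word. Consider an outer gap of
$L + d$ zeros. If it is the first or the last one, or if the owner does not
change, then the owner takes $L$ zeros and the waiting word takes $d$. If the
owner changes, the waiting word finishes its run with $L - y$ zeros, and the
previous owner takes $y + d \leq L$ zeros from its next run. The invariant is
preserved. At the end $y = L$, so both words are complete. The parse is clean
and has the required schedule.
\end{IEEEproof}

\subsection{Counting Vertex Covers}
Let $\mathcal{A}$ and $\mathcal{A}'$ be the sets of words with a clean parse
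for $(u, v)$ and for $(u', v)$. The next proposition is the key step.

\begin{proposition}
\label{prop:cancel}
The difference $\abs{\mathcal{A}'} - \abs{\mathcal{A}}$ is the number of words
such that
\begin{enumerate}
\item every outer gap is at least $L$,
\item for $t \neq r$, the vector $x_t$ dominates the vectors that $S_{uv}$ and
$S_{vu}$ schedule to group $t$ for the pair $(u, v)$,
\item $x_r(n + 1) \leq 1$ and $x_r(n + 2) \geq 2$,
\item the set $\set{i \leq n \mid x_r(i) = 0}$ is a vertex cover.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
We define three properties of $w$, all with respect to $(u, v)$. Let $P_{uv}$
mean that $S_{uv}$ is feasible and its domination conditions hold for all
$t \neq r$. Define $P_{vu}$ similarly. Let $P$ mean that $w$ has a clean parse
whose schedule is not extreme. By Lemma~\ref{lem:clean}, $w \in \mathcal{A}$
if and only if
\begin{equation}
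\label{eq:first}
P \lor (P_{vu} \land x_r \geq a_1) \lor (P_{uv} \land x_r \geq a_1).
\end{equation}

Let $\rho$ be the involution that exchanges the last two coordinates of $x_t$
for every $t > r$. It preserves the frame. A group $t > r$ holds either an edge
block, whose condition is unaffected by $\rho$, or the last block of $u$, whose
condition $\rho$ turns into that of the last block of $u'$. A group $t < r$
never holds that last block. Therefore $\rho(w) \in \mathcal{A}'$ if and only
if $w$ satisfies
\begin{equation}
\label{eq:second}
P \lor (P_{vu} \land x_r \geq a_1) \lor (P_{uv} \land x_r \geq a').
\end{equation}

Now exchange the last two coordinates of $x_r$ instead. This swaps the
conditions $x_r \geq a_1$ and $x_r \geq a'$, and it preserves $P_{uv}$ and
$P_{vu}$. It also preserves $P$, since a schedule that is not extreme has an
edge block in group $r$.

Eqs.~\ref{eq:first} and~\ref{eq:second} agree if $P$ holds or $P_{uv}$ fails.
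Among the words for which only $P_{uv}$ holds, the exchange shows that they are
satisfied equally often. Hence $\abs{\mathcal{A}'} - \abs{\mathcal{A}}$ counts
the words with
\[
\lnot P, \quad P_{uv}, \quad P_{vu}, \quad x_r \geq a', \quad x_r \not\geq a_1.
\]
By Lemma~\ref{lem:extreme}, the last four conditions together are equivalent to
1)--3). Assume them. We claim that $P$ holds if and only if $x_r \geq a_i$ for
some $1 < i < r$, that is, if and only if 4) fails.

If $P$ holds, then $x_r$ dominates the edge vector scheduled to group $r$.
Conversely, let $x_r \geq a_i$. Schedule $i - 1$ blocks of $u$, then $r - i$
blocks of $v$, then the $i$th block of $u$, then $i - 1$ blocks of $v$, and
finally the remaining $r - i$ blocks of $u$. This schedule is feasible by
Lemma~\ref{lem:extreme}, and it puts $a_i$ in group $r$. All blocks of $v$ are
equal. So the vector in group $t$ is that of $S_{uv}$ when $t < i$ or
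$r < t < r + i$, and that of $S_{vu}$ when $i \leq t < r$ or $t \geq r + i$.
Condition 2) and Lemma~\ref{lem:clean} give $P$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:hard}]
Let $\tau$ be the minimum size of a vertex cover and $\nu$ the number of covers
of this size. In Proposition~\ref{prop:cancel}, fix the cover $C$ in 4) and one
of the two values of $x_r(n + 1)$. This fixes $\abs{C} + 1$ gaps. The other
$T - \abs{C}$ gaps are subject only to lower bounds, which leave $L - O(1)$
zeros to be distributed freely. So the choice contributes a polynomial in $L$,
for large $L$, with leading term $L^{T - \abs{C} - 1}/(T - \abs{C} - 1)!$. As
$R \geq \tau + 3$, Lemma~\ref{lem:unclean} gives
\[
\abs{\sh(u', v)} - \abs{\sh(u, v)} =
\frac{2\nu\, L^{T - \tau - 1}}{(T - \tau - 1)!} + O(L^{T - \tau - 2}).
\]
By Lemma~\ref{lem:poly}, we can interpolate the left side from $T + 1$
polynomially bounded values of $L$. Its degree gives $\tau$ and its leading
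coefficient gives $\nu$. Thus counting shuffles is \#P-hard. It is in \#P
because membership in $\sh(u, v)$ can be tested by dynamic programming.

Now let $u$ and $v$ be arbitrary nonempty binary words of total length $k$, and
let $S = \abs{\sh(u, v)} \leq 2^k$. Let $G$ consist of two disjoint serial
episodes spelling $u$ and $v$. The minimal windows of length $k$ are exactly
the shuffles. For uniform independent bits we get $m(k) = 2^{-k}S$, so
computing $m(k)$ is \#P-hard.

For the normalized distribution, add to $G$ a node with a new label $\#$ that
precedes all other nodes. Let $K = k(2k + 4) + 1$. Give $\#$ the probability
$\theta = 2^{-k - 4}/K$, and each bit the probability $(1 - \theta)/2$. Then
$m(k + 1) = \theta\,((1 - \theta)/2)^k S$. Every minimal window starts with
$\#$, so $F(K) \leq \theta$. On the other hand, a minimal window starts at
position $1$ whenever $\#$ is followed by $K - 1$ bits having $uv$ as a
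subsequence. Reserving $2k + 4$ bits for each symbol of $uv$, we get
\[
F(K) \geq \theta(1 - \theta)^{K - 1}(1 - k2^{-2k - 4}) \geq \theta(1 - 2^{-k - 3}).
\]
Hence $(2/(1 - \theta))^k\, p_G(k + 1)$ lies in $[S, S + 1)$ and determines
$S$.

Finally, for $j \geq k + 2$ we have
$(j - \mu_j)F(j) = (j - \mu_{j - 1})F(j - 1)$ and $\mu_{j - 1} < j$. So the
means $\mu_{k + 1}, \ldots, \mu_K$ determine the ratios $F(j - 1)/F(j)$, whose
product is $F(k + 1)/F(K) = p_G(k + 1)$. The machines used have at most
$(\abs{u} + 1)(\abs{v} + 1) + 1$ states.
\end{IEEEproof}

\subsection{Limits of Approximation}
Theorem~\ref{thm:approx} concerns the cumulative values, and it measures the
input by the machine. For general models, neither feature can be dropped unless
$\mathrm{NP} \subseteq \mathrm{BPP}$, because a relative approximation tells
whether a value is zero.

\begin{proposition}
\label{prop:limits}
For hidden Markov models and unary $k$, it is NP-hard to decide whether
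$m(k) > 0$, given the machine. It is also NP-hard to decide whether $F(k) > 0$,
given only the episode.
\end{proposition}

\begin{IEEEproof}
It is NP-complete to decide whether a given deterministic automaton accepts a
word outside $\sh(u, v)$, for given words $u$ and $v$~\cite{biegler14}. We may
assume that it accepts some word and only words of length $n = \abs{uv}$, as
the other cases are easy to detect and answer. A random walk in the trimmed
automaton produces each accepted word $w$ with positive probability. With new
symbols $\#$ and $\$$, let the model repeatedly emit $\#\,w\,\$\,uv\,\$$ for
independent choices of $w$. A uniformly random phase makes it stationary. Let
the episode consist of the chains $u$ and $v$, both preceded by one node $\#$
and followed by one node $\$$. Its machine has $O(n^2)$ states. A minimal
window starts at a $\#$. It ends at the next $\$$ if $w \in \sh(u, v)$, and at
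the one after that otherwise. So $m(2n + 3) > 0$ exactly when some accepted
word is not a shuffle.

It is also NP-complete to decide whether a word $w$ is a shuffle of given words
$u_1, \ldots, u_j$ of total length $\abs{w}$~\cite{warmuth}. Let the episode
consist of these $j$ chains, and let the model repeat $w\#$. Then
$F(\abs{w}) > 0$ exactly when the answer is yes.
\end{IEEEproof}

\section{Related Work}
\label{sec:related}
The closest work is that of Tatti, from which we take the problem and the
machine. The distribution $p_G$ is computed exactly in~\cite{tatti09}.
In~\cite{tatti14} the cutoff is removed for the mean and the variance of an
exponentially weighted score. Both papers assume independent symbols and use a
subset construction. Theorem~\ref{thm:hard} shows that, unless
$\mathrm{FP} = \#\mathrm{P}$, no other exact method for $p_G$ is polynomial in
the machine. Significance based on frequencies is studied
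in~\cite{gwadera05a,achar} for independent symbols and in~\cite{gwadera05b} for
Markov chains.

Arenas, Croquevielle, Jayaram and Riveros~\cite{arenas} gave the first fully
polynomial scheme for counting and sampling the words of a given length
accepted by a nondeterministic automaton. Sun and Meel~\cite{sun} treat words
weighted by a hidden Markov model, and simple unbiased estimators for automata
and grammars appear in~\cite{simple,faster}. Such schemes apply to $c(k)$, and
for a cutoff given in unary their samplers could take the place of
Algorithm~\ref{alg:estimate}. Their running time is polynomial in the length,
however, while Theorem~\ref{thm:approx} requires time polynomial in its
logarithm. We obtain this from Lemmas~\ref{lem:overlap} and~\ref{lem:growth}.
Our resampling rule is an instance of sensitivity sampling~\cite{langberg}, in
the spirit of the estimator of Karp, Luby and Madras for unions~\cite{karp}.
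The martingale analysis is the usual one for sequential Monte Carlo. Norris,
Peres and Zhai~\cite{norris} show that a chain with $n$ states first hits a
given state at time $t > n$ with probability at most $n/t$, and they also use
loop erasure to study hitting times.

For an episode with distinct labels, $m(\abs{G})$ counts linear extensions,
which is \#P-complete in terms of $\abs{G}$~\cite{brightwell}. This does not
give Theorem~\ref{thm:hard}, since linear extensions are paths in the machine
and are easy to count once it is given. For two words, automata for the
shuffles and the related inclusion problem are studied
in~\cite{biegler09,biegler14}. Smith Barnes~\cite{barnes} enumerates the
distinct shuffles of two permutations. We know of no earlier hardness result
for counting the shuffles of two words. Polynomial interpolation is a standard
tool in counting reductions.

\section{Discussion and Conclusions}
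\label{sec:conclusions}
Measured by the size of the episode machine, the distribution of minimal
windows is \#P-hard to compute and can be approximated in polynomial time. The
approximation holds for all episodes and hidden Markov models, needs no cutoff,
and stays accurate for exponentially rare short windows. The hardness holds
already for independent symbols.

We have not optimized or implemented the algorithm. When the subset
construction and $K$ are both small, as in the experiments of~\cite{tatti09},
the exact method is likely to be faster. We also have not treated the variance
used in the $Z$-test, which depends on correlations between windows.

Proposition~\ref{prop:limits} relies on the hidden states. For the independence
model it remains open whether each single $m(k)$ can be approximated with
relative error in polynomial time, and whether the size of the machine can be
replaced by the size of the episode in Theorem~\ref{thm:approx}.

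\end{document}
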